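\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\ee}{\epsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\begin{document}

\begin{flushleft}
{\Large\textbf{When Is Maximal Intervention Safest? A Sharp Threshold for Admissible and Robust Invariant Sets of Epidemics with Log-Concave Infectivity}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
We study the Kermack--McKendrick epidemic in a closed, homogeneously mixing population, with a bounded contact rate as input and a hard cap on the infectives. The infectivity profile is assumed log-concave, which covers SEIR chains with any number of stages. We prove that permanent maximal distancing minimises the peak, and so determines the admissible set exactly, whenever it brings the reproduction number to at most one. The value one is sharp. It is the exact threshold if the first two generations of infection are separated in time, and for a chain of $N$ equal stages, the last one infective, the threshold is $1+\exp(-(4/e-\log 4+o(1))N)$. For fixed distinct input bounds above one, the worst-case ratio of the peak under maximal distancing to the lowest achievable peak has order $1/(\kappa\sqrt{\log(e/\kappa)})$, where $\kappa$ is the coefficient of variation of the generation time. The maximal robust positively invariant set has the same thresholds, now for the unmitigated reproduction number. When that number exceeds one, distancing can raise the peak above its unmitigated value by a worst-case factor of order $1/\kappa$.

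\section{Introduction}

Set-based epidemic management rests on two sets. From the \emph{admissible set}, or viability kernel, some intervention keeps the infectives below a given cap. From the \emph{maximal robust positively invariant set} (MRPI), every intervention does. Esterhuizen, L\'evine and Streif \cite{ELS} studied both for the SIR and SEIR models through the theory of barriers \cite{DL}. That theory supplies necessary conditions: the boundary curves are generated by bang-bang inputs whose switches are dictated by an adjoint equation. In their numerical examples with known parameters no switch occurs. The input is \emph{saturated}, at maximal intervention for the admissible set and at minimal intervention for the MRPI.

Much depends on whether this is a general fact. If so, one simulation decides membership of either set in any dimension, and the usual best-case and worst-case scenarios are what their names suggest. For the planar SIR model saturation follows from a first integral, see \cite{AFG}. Viability for a delayed SIR model is treated in \cite{BDF}. There are also reasons for doubt. Pointwise smaller contact rates can give larger epidemics \cite{CP}, and alternating contact rates can outperform constant ones in the linearised SEIR model \cite{Sheffield}. Neither effect, however, shows a permanent maximal intervention being beaten. For general infectivity profiles a \emph{weighted} prevalence obeys the SIR first integral \cite{Feng,EP}, and recent work uses it to approximate the true peak under a constant contact rate \cite{TGR,Maier}. We know of no earlier result that compares the true peak across time-varying inputs in this generality.

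Here we examine saturation for log-concave profiles, with homogeneous mixing and no demography. Our results are the following.
\begin{itemize}
\item Saturation is exact at every state where the effective reproduction number of the saturated input is at most one (Theorem~\ref{thm:exact}). For the admissible set, the unmitigated reproduction number may be arbitrarily large.
\item One is the exact threshold for every profile whose first two generations are separated. For the $N$-stage Erlang chain the threshold exceeds one by an exponentially small amount, whose exponent we determine (Theorem~\ref{thm:threshold}).
\item For fixed input bounds above the threshold, we determine the worst-case error of saturation for every log-concave profile, up to constants that depend only on those bounds (Theorem~\ref{thm:loss}). The error is unbounded as the generation time concentrates, however narrow the interval of allowed inputs.
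\end{itemize}

Section~\ref{sec:model} sets up the model and three problems, and Section~\ref{sec:tools} collects the tools. Sections~\ref{sec:P1}--\ref{sec:P3} solve the problems in turn. Examples and a discussion follow in Sections~\ref{sec:ex} and~\ref{sec:disc}.

\section{The Epidemic Model}\label{sec:model}

\subsection{Age-of-Infection Model}

We consider the model of Kermack and McKendrick \cite{KM},
\begin{equation}\label{eq:model}
\dot S=-j,\qquad j(t)=\beta(t)S(t)I(t),\qquad I=F+K*j,\qquad S(0)=S_0,
\end{equation}
where $(K*j)(t)=\int_0^tK(t-s)j(s)\,ds$. Here $S$ is the proportion of susceptibles, $j$ the incidence and $I$ the prevalence of infectives. The \emph{profile} $K(a)$ is proportional to the probability of being infective a time $a$ after infection. The function $F$ is the contribution of those infected before time $0$.

We choose the units of time and of $I$ so that $K$ is a probability density with mean one. The input $\beta$ is then the reproduction number in a fully susceptible population, and the standard deviation $\kappa$ of $K$ is the coefficient of variation of the generation time. \emph{Throughout, $K$ is log-concave.} We extend it by zero to negative ages and take it continuous on its closed support. Its largest mode is $a_*$, and we put $K_*=K(a_*)$ and $\bar K(a)=\int_a^\infty K$.

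\begin{definition}
A \emph{state} is a pair $x=(S_0,F)$, where $S_0>0$, the function $F\ge0$ is bounded and upper semicontinuous, $0<\int_0^\infty F\le 1-S_0$, and
\begin{equation}\label{eq:H}
F(t)K(s)\le F(s)K(t)\qquad\text{for }0\le s\le t.
\end{equation}
\end{definition}

Condition \eqref{eq:H} expresses that the initially infected are no younger than a new case. By log-concavity it holds for $F=K(\cdot+a)$, $a\ge0$, and hence for every distribution of infection ages. In particular it holds for a state \emph{generated by a history} $j$ on $]-\infty,0[$, meaning that $F(t)=\int_{-\infty}^0K(t-s)j(s)\,ds$ and $S_0+\int_{-\infty}^0j\le1$. It is also preserved when we restart at time $r$, which replaces $F$ by
\[
F_r(t)=F(r+t)+\int_0^rK(r+t-s)j(s)\,ds\le I(r+t).
\]

For every bounded measurable $\beta\ge0$, system \eqref{eq:model} has a unique solution. The function $I$ is bounded and upper semicontinuous, tends to zero, and satisfies $\int_0^\infty I\le1$. Hence the \emph{peak} $P_\beta(x)=\max_{t\ge0}I(t)$ is attained.

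\subsection{Compartmental Chains}\label{sec:chains}

Let an individual pass through finitely many latent stages and then finitely many equally infective stages, with arbitrary exponential rates. Let $K_i(t)$ be the probability of being infective at time $t$ when starting in stage $i$, so that $K$ is proportional to $K_1$. Each $K_i$ is log-concave, by (L1) below. Moreover $K_{i-1}(t)=\EE K_i(t-Y)$ with $Y$ exponential, where $K_i$ is extended to negative times by $0$ if stage $i-1$ is latent and by $1$ otherwise. This extension is log-concave, so $K_{i-1}/K_i$ is nondecreasing. Thus every occupation of the compartments satisfies \eqref{eq:H}.

For a chain, ``state'' will mean such an occupation. Our upper bounds are then inherited. So are our counterexamples, because all of them are generated by histories. The \emph{Erlang chain} has $N$ stages of rate $N$, only the last being infective. It has $\kappa=N^{-1/2}$.

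\subsection{The Sets and the Problems}

Fix $0<\bmin<\bmax$, and let $\U$ be the set of measurable inputs with values in $[\bmin,\bmax]$. For a cap $I_{\max}$, the admissible set and the MRPI are
\[
\A(I_{\max})=\{x:\exists\beta\in\U,\ P_\beta(x)\le I_{\max}\},\qquad
\M(I_{\max})=\{x:\forall\beta\in\U,\ P_\beta(x)\le I_{\max}\}.
\]
Their saturated versions are $\A_s(I_{\max})=\{P_{\bmin}\le I_{\max}\}$ and $\M_s(I_{\max})=\{P_{\bmax}\le I_{\max}\}$. The numbers
\[
\rho_\A=\sup_{x,\ \beta\in\U}\frac{P_{\bmin}(x)}{P_\beta(x)},\qquad
\rho_\M=\sup_{x,\ \beta\in\U}\frac{P_{\beta}(x)}{P_{\bmax}(x)}
\]
are the smallest constants such that, for all caps,
\[
\A_s(I_{\max})\subset\A(I_{\max})\subset\A_s(\rho_\A I_{\max}),\qquad
\M_s(I_{\max}/\rho_\M)\subset\M(I_{\max})\subset\M_s(I_{\max}).
\]
So saturation is exact for all caps precisely when the relevant constant equals one.

\begin{problem}\label{pb1}
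Give a condition under which saturation is exact for every log-concave profile.
\end{problem}
\begin{problem}\label{pb2}
Locate the reproduction number at which exactness is lost.
\end{problem}
\begin{problem}\label{pb3}
Determine the size of $\rho_\A$ and $\rho_\M$ beyond that point.
\end{problem}

\section{Log-Concave Profiles and a Difference Formula}\label{sec:tools}

Let $X,X_1,X_2,\dots$ be independent with density $K$, and let $\Sigma_n=X_1+\dots+X_n$. We use the following classical facts.
\begin{itemize}
\item[(L1)] Convolutions and tail integrals of log-concave functions are log-concave \cite{Prekopa}. In particular $\bar K(s+t)\le\bar K(s)\bar K(t)$ for $s,t\ge0$.
\item[(L2)] Let $Y$ have a log-concave density and standard deviation $\sigma$. The maximum of the density lies in $[1/(\sqrt{12}\sigma),1/\sigma]$, each side of $\EE Y$ has probability at least $1/e$, and $\PP(|Y-\EE Y|\ge t\sigma)\le e^{1-t}$. See \cite[Section 5]{LV}. (The lower bound on the maximum holds for every density.)
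\item[(L3)] $X$ is smaller in convex order than the exponential law of mean one \cite{BP}, so $\kappa\le1$ and $\EE e^{-sX}\le1/(1+s)$ for $s\ge0$. Also $|a_*-1|\le\sqrt3\kappa$ \cite{JR}.
\end{itemize}
Put $U=\sum_{n\ge1}K^{*n}$ and $U_2=\sum_{n\ge1}2^nK^{*n}$. Taking $s=3$ in (L3) gives a bound that is uniform in $K$:
\begin{equation}\label{eq:U2}
\int_0^9U_2=\sum_{n\ge1}2^n\PP(\Sigma_n\le9)\le e^{27}.
\end{equation}

To a solution of \eqref{eq:model} we attach the kernel
\begin{equation}\label{eq:k}
k(t,r)=S(r)K(t-r)-\int_r^tK(t-s)j(s)\,ds,\qquad 0\le r\le t.
\end{equation}
It measures the direct effect on $I(t)$ of extra exposure at time $r$. The first term counts the new cases. The second subtracts the later infections that they replace.

\begin{proposition}
Let $(S,I)$ and $(\tilde S,\tilde I)$ start from the same state, with inputs $\beta$ and $\tilde\beta$. Put $\psi=\tilde S/S$ and $\Delta=\tilde I-I$. Then
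\begin{equation}\label{eq:diff}
\Delta(t)=\int_0^tk(t,r)\,\psi(r)\,\big[\beta\Delta+(\tilde\beta-\beta)\tilde I\,\big](r)\,dr.
\end{equation}
\end{proposition}
\begin{proof}
We have $-\dot\psi=\psi(\tilde\beta\tilde I-\beta I)$ and
\[
\tilde j(s)-j(s)=\frac{d}{ds}\big[S(1-\psi)\big]=-S(s)\dot\psi(s)+j(s)\int_0^s\dot\psi(r)\,dr.
\]
Convolve with $K$ and exchange the order of integration.
\end{proof}

\section{Exactness of the Saturated Inputs (Problem~\ref{pb1})}\label{sec:P1}

\begin{theorem}\label{thm:exact}
Let $K$ be any log-concave profile and $x=(S_0,F)$ any state.
\begin{itemize}
\item If $\bmin S_0\le1$, then $P_{\bmin}(x)\le P_\beta(x)$ for all $\beta\in\U$. Thus $x\in\A$ if and only if $x\in\A_s$.
\item If $\bmax S_0\le1$, then $P_\beta(x)\le P_{\bmax}(x)$ for all $\beta\in\U$. Thus $x\in\M$ if and only if $x\in\M_s$.
\end{itemize}
In particular $\rho_\A=1$ if $\bmin\le1$, and $\rho_\M=1$ if $\bmax\le1$.
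\end{theorem}

Under these hypotheses $I$ may still rise while latent cases mature, and $k$ may take negative values. The proof shows that $k$ cannot become negative before the peak. The theorem follows from the next proposition, applied to the pairs $(\bmin,\beta)$ and $(\beta,\bmax)$.

\begin{proposition}\label{prop:comp}
Let $(S,I)$ solve \eqref{eq:model} with an input $0\le\beta\le\beta_0$, where $\beta_0$ is a constant, and let $I$ attain its peak $P$ at time $T$. Assume that either
\[
\text{(a) }\ \beta_0S_0\le1,\qquad\text{or}\qquad\text{(b) }\ K(T)>0\ \text{ and }\ \beta_0(K*S)(T)\le1.
\]
Then every bounded input $\tilde\beta\ge\beta$ gives $\tilde I\ge I$ on $[0,T]$.
\end{proposition}

\begin{proof}
It suffices to prove $k(t,r)\ge0$ for $0\le r\le t\le T$. Indeed, \eqref{eq:diff} then bounds the negative part of $\Delta$ by a multiple of its own integral, and Gronwall's lemma applies.

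If $t-r\le a_*$, then $K(t-s)\le K(t-r)$ in \eqref{eq:k}. Since $\int_r^tj\le S(r)$, we get $k(t,r)\ge0$. We may therefore assume $T>a_*$.

In this case (a) implies (b). Only $K(T)>0$ needs proof. Under (a) we have $j<P$ almost everywhere, since $j$ vanishes a.e.\ where $S=S_0$, and $j\le\beta_0SP<P$ elsewhere. If $K(T)=0$, then \eqref{eq:H} with $s=a_*$ gives $F(T)=0$. Then $P=(K*j)(T)<P$, which is absurd.

Now let $0<h<T-a_*$ and $q=K(T-h)/K(T)\ge1$. Log-concavity gives $qK(a)\ge K(a-h)$ for all $a\le T$, and \eqref{eq:H} gives $qF(T)\le F(T-h)$. Write $\Phi=K*S$. Using $I(T-h)\le P$ and then $j\le\beta_0SP$, we obtain
\begin{align*}
(q-1)P\le qI(T)-I(T-h)&\le\int_0^T\big[qK(T-s)-K(T-h-s)\big]j(s)\,ds\\
&\le\beta_0P\big[q\Phi(T)-\Phi(T-h)\big].
\end{align*}
Hence
\[
\beta_0\big[\Phi(T)-\Phi(T-h)\big]\ge(q-1)\big(1-\beta_0\Phi(T)\big)\ge0.
\]
Now $\Phi(t)=\int_0^tk(s,0)\,ds$, and $k(\cdot,0)$ is left continuous at $T$. Dividing by $h$ and letting $h\to0$ gives $k(T,0)\ge0$.

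Restarting at a time $r<T-a_*$ preserves \eqref{eq:H}, condition (b) and the peak. So $k(T,r)\ge0$ as well. Finally, for $r+a_*<t\le T$,
\[
\frac{k(t,r)}{K(t-r)}=S(r)-\int_r^T\frac{K(t-s)}{K(t-r)}\,j(s)\,ds
\]
is nonincreasing in $t$, again by log-concavity. It is nonnegative at $t=T$, hence throughout.
\end{proof}

\begin{remark}\label{rem:gamma}
Quarantine can be added as a second input, as in \cite{ELS}. In a chain, give each infective stage a further exit of rate $\gamma(t)\in[\gamma_{\min},\gamma_{\max}]$. A constant $\gamma$ multiplies the $K_i$ of the infective stages by $e^{-\gamma t}$, so Subsection~\ref{sec:chains} still applies. If $K$ and $F$ are computed with $\gamma_{\max}$, every solution has true prevalence at least $\tilde I=F+K*\tilde j$, and so $\tilde j\ge\bmin\tilde S\tilde I$. The proof uses nothing else about the second solution. If they are computed with $\gamma_{\min}$, the true prevalence is at most $F+K*j$, which solves \eqref{eq:model} with an input in $[0,\bmax]$. So Theorem~\ref{thm:exact} holds for the pairs $(\bmin,\gamma_{\max})$ and $(\bmax,\gamma_{\min})$, whenever the effective reproduction number of the pair is at most one.
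\end{remark}

\section{The Threshold (Problem~\ref{pb2})}\label{sec:P2}

Let $c_*=4/e-\log4=0.0852\ldots$

\begin{theorem}\label{thm:threshold}
\begin{itemize}
\item[(i)] Let the log-concave profile $K$ have support $[a_-,a_+]$ with $a_+<2a_-$. Then $\rho_\A=1$ if and only if $\bmin\le1$, and $\rho_\M=1$ if and only if $\bmax\le1$.
\item[(ii)] For each $\ee\in\,]0,c_*[$ there is $N_0$ such that every Erlang chain with $N\ge N_0$ stages satisfies
\[
\rho_\A=1\ \text{ if }\ \bmin\le1+e^{-(c_*+\ee)N},\qquad
\rho_\A>1\ \text{ if }\ \bmin\ge1+e^{-(c_*-\ee)N}.
\]
The same holds for $\rho_\M$ with $\bmax$ in place of $\bmin$.
\end{itemize}
\end{theorem}

\subsection{Failure Caused by a Trough Between Generations}

Suppose that distancing is relaxed about one and a half generations before the peak. If the generations barely overlap, the extra cases have recovered by the time of the peak, and those they infected are not yet infective. What remains is the loss of susceptibles, which lowers the peak.

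\begin{proposition}\label{prop:trough}
There is an absolute constant $c>0$ with the following property. Suppose that $[\tau-w,\tau+w]\subset[1,2]$ and
\[
0<\delta\le cw^2,\qquad U_2\le c\delta\ \text{ on }[\tau-w,\tau+w],\qquad \bar K(4)\le\delta^2 .
\]
Then for each $\beta_0\ge1+8\delta$ there are a state generated by a history and an interval $L$ such that the input $\beta_0(1+\theta\mathbf 1_L)$ has a strictly lower peak than $\beta_0$ for all small $\theta>0$, and a strictly higher one for all small $\theta<0$.
\end{proposition}

\begin{proof}
All implied constants in this proof are absolute. Put $b=\beta_0S$, $\iota=\beta_0I$ and $J=\beta_0j$. Under the input $\beta_0$ we have $\dot b=-J$, $J=b\iota$ and $\iota(t)=\EE J(t-X)$ for $t\ge0$, where $J$ includes the history. Let
\[
\ell=\tfrac12(5+\kappa^2)\le3,\qquad p(s)=\ell-s-\tfrac12(s-3)^2,\qquad\text{so that}\quad \EE p(t-X)=-\tfrac12(t-3)^2 .
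\]
Take $b(0)=1+\ell\delta$, and the history $J=\delta(1+\delta p)$ on $[-4,0[$, with $J=0$ earlier. This defines a state, since $b(0)+\int_{-4}^0J\le1+8\delta\le\beta_0$.

\emph{Location of the peak.} By \eqref{eq:U2}, a bounded function with $|f|\le\eta+2K*|f|$ on $[0,9]$ is $O(\eta)$ there. Applied to $\iota$, this gives $\iota=O(\delta)$ and hence $b=1+O(\delta)$. Applied to $\iota-\delta$, it gives $\iota=\delta+O(\delta^2)$ and hence the first of the expansions
\begin{equation}\label{eq:exp}
b(t)=1+\delta(\ell-t)+O(\delta^2),\qquad \iota(t)=\delta-\tfrac12\delta^2(t-3)^2+O(\delta^3),\qquad 0\le t\le9.
\end{equation}
For the second, apply it to
\[
f(t)=\iota(t)-\delta+\tfrac12\delta^2(t-3)^2=\EE\big[(J-\delta-\delta^2p)(t-X)\big].
\]
The function $J-\delta-\delta^2p$ equals $bf+O(\delta^3)$ on $[0,9]$ and vanishes on $[-4,0[$. Earlier times contribute $O(\delta^3)$, by $\bar K(4)\le\delta^2$, (L2) and the Cauchy--Schwarz inequality.

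For $t\ge9$, splitting at age $4$ gives $\iota(t)\le(b(5)+4\delta^2)\max\iota<\max\iota$. Thus, for small $c$, all peak times lie in $Z=[3-w/2,3+w/2]$. Let $L=Z-\tau\subset[1,2]$. For small enough $|\theta|$ the perturbed solution also satisfies \eqref{eq:exp}, by continuity. By the same argument its peak times lie in $Z$.

\emph{Sign of the perturbation.} Write $\beta_0k(t,r)\psi(r)=k_+-k_-$ according to the two terms of \eqref{eq:k}. For small $|\theta|$ and $0\le r\le t\le9$, \eqref{eq:exp} and $\PP(X\le1)\ge1/e$ give
\[
0\le k_+\le2K(t-r),\qquad0\le k_-\le2\delta,\qquad k_-\ge\delta/4\ \text{ if }t-r\ge1.
\]
Iterating \eqref{eq:diff} yields $\Delta(t)=\theta\int_LG(t,r)\tilde I(r)\,dr$ for $t\in Z$, where $G$ is the sum of all Volterra powers of $k_+-k_-$. Expand these powers. The terms without a factor $k_-$ sum to at most $U_2(t-r)$. Those with exactly one such factor are nonpositive, and include $-k_-$ itself. By \eqref{eq:U2}, those with $m\ge2$ such factors sum in absolute value to at most $(C\delta)^m$. For $t\in Z$ and $r\in L$ we have $|t-r-\tau|\le w$, so
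\[
G(t,r)\le c\delta-\delta/4+O(\delta^2)<0 .
\]
Therefore $\Delta$ has the sign of $-\theta$ on $Z$, where both peaks are attained.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Here $\bar K(4)=0$, and $U_2$ vanishes on $]a_+,2a_-[\,\subset[1,2]$. So Proposition~\ref{prop:trough} applies with arbitrarily small $\delta$. Use it with $\beta_0=\bmin$ and $\theta>0$, or with $\beta_0=\bmax$ and $\theta<0$. Theorem~\ref{thm:exact} gives the converses.
\end{proof}

\subsection{The Erlang Chain}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
By Stirling's formula, up to absolute constant factors,
\[
K^{*n}(\tau)\asymp\frac{\sqrt{nN}}{\tau}\,e^{-Nh_n(\tau)},\qquad h_n(\tau)=\tau-n-n\log\frac\tau n .
\]
The first two exponents cross at $\tau=4/e$, where both equal $c_*$.

\emph{Failure.} For $\tau\le3/2$ and $n\ge3$ we have $h_n(\tau)\ge n/6$. So for large $N$ we have $U_2\le e^{-(c_*-\ee/2)N}$ on a neighbourhood of $4/e$ that depends only on $\ee$. Also $\bar K(4)\le e^{-(3-\log4)N}$, by Chernoff's bound. Proposition~\ref{prop:trough} therefore applies with $8\delta=e^{-(c_*-\ee)N}$.

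\emph{Exactness.} Let $\delta=e^{-(c_*+\ee)N}$, let $\beta_0\le1+\delta$ be the saturated input, and take $N$ large. On $[1,2]$ we have $\min(h_1,h_2)\le c_*$. If $\tau\ge2$ and $n$ is the nearest integer, then $h_n(\tau)\le(\tau-n)^2/4\le1/16<c_*$. Hence
\begin{equation}\label{eq:Ulow}
U(\tau)\ge N^{-1}e^{-c_*N}\qquad\text{for }1\le\tau\le N^2.
\end{equation}
Put $u=\beta/\beta_0$ and $b=\beta_0S$, and let $y_i$ be $\beta_0N$ times the proportion in stage $i$. Then $y_N=\beta_0I$ and
\[
\dot b=-uby_N,\qquad\dot y_1=N(uby_N-y_1),\qquad\dot y_i=N(y_{i-1}-y_i)\quad(2\le i\le N).
\]

Consider a solution with $u\equiv1$ that peaks at a time $T>0$. Let $(\lambda_0,\dots,\lambda_N)(\tau)$ be the gradient of $y_N(T)$ with respect to $(b,y)(T-\tau)$, and let primes denote $d/d\tau$. With the switching function $Q=b(N\lambda_1-\lambda_0)$, the adjoint equations are
\[
\lambda_0'=y_N(N\lambda_1-\lambda_0),\qquad\lambda_i'=N(\lambda_{i+1}-\lambda_i)\quad(1\le i<N),\qquad\lambda_N'=Q-N\lambda_N,
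\]
with $\lambda(0)=(0,\dots,0,1)$. The coefficient of $u$ in the Hamiltonian is $y_NQ$. Put $z_i=\lambda_i'$ for $1\le i\le N$. Direct computation gives
\begin{equation}\label{eq:z}
\begin{gathered}
Q'=Nbz_1,\qquad z_i'=N(z_{i+1}-z_i)\quad(i<N),\qquad z_N'=N(bz_1-z_N),\\
N\lambda_1=K+K*Q,\qquad \sum_iy_iz_i=0 .
\end{gathered}
\end{equation}
The last sum is the Hamiltonian, which is constant and equals $\dot y_N(T)=0$.

\emph{Step 1: $Q(T)\ge0$.} If $(K*b)(T)\le1$, Proposition~\ref{prop:comp}(b) shows that raising the input never lowers $y_N(T)$. The first variation then gives $Q\ge0$.

Suppose instead that $(K*b)(T)>1$. Since $b\le1+\delta$, we get $\bar K(T)<\delta$. So $T$ exceeds both $1$ and the median $a_0\le2$ of $K$. Since $b$ decreases, $1<\frac12b(T-a_0)+\frac12(1+\delta)$, and therefore $b(0)-b(T-a_0)\le2\delta$. Let $M=y_N(T)$. Using \eqref{eq:H} for the initial cases, and splitting the later ones at age $a_0$, we find
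\[
M\le M\,\frac{K(T)}{K_*}+2\delta K_*+\frac{1+\delta}2M .
\]
Here $K(T)\le N\bar K(T)\le N\delta$ and $1\le K_*\le\sqrt N$. So $M\le5\sqrt N\delta$, and it follows that $|b-1|\le N\delta$ on all of $[0,T]$.

Since $y\ge0$ and $y\ne0$, the last identity in \eqref{eq:z} gives $\min_iz_i\le0\le\max_iz_i$. Hence $|z|^2\le N^2\sum_i(z_{i+1}-z_i)^2$, with indices taken cyclically, and
\[
(|z|^2)'=-N\sum_i(z_{i+1}-z_i)^2+2N(b-1)z_1z_N\le-\frac{|z|^2}{2N}.
\]
Thus $|z(\tau)|\le\sqrt2Ne^{-\tau/(4N)}$. The function $f=Q-N\lambda_1$ satisfies $f(0)=0$ and $f'=N(b-1)z_1$, so $|f|\le6N^4\delta$. From $Q=K+K*Q+f$ we get $Q=U+f+U*f$. Also $U\le N$, since $U/N$ is a sum of distinct Poisson probabilities. Consequently
\[
|Q(\tau)-U(\tau)|\le12N^7\delta\quad(\tau\le N^2),\qquad|Q(\tau)-Q(N^2)|\le12N^3e^{-N/4}\quad(\tau\ge N^2),
\]
the second bound coming from $Q'=Nbz_1$. As $T\ge1$ and $c_*<1/4$, inequality \eqref{eq:Ulow} gives $Q(T)>0$.

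\emph{Step 2: global optimality.} Let $V(b,y)$ be the peak of $y_N$ under $u\equiv1$. The sum $\sigma=\sum_iy_i$ tends to zero and satisfies $\dot\sigma=N(ub-1)y_N$. So $b$ eventually falls below one whenever $u\ge1$, and $V\le\sigma$ wherever $b<1$. Peak times are therefore locally bounded, and $V$ is locally Lipschitz on $\{y\ne0\}$.

Let $v(t)=V(b(t),y(t))$ along a solution with an arbitrary input. If $v(t)>y_N(t)$, choose a peak time $T>0$ for the state at time $t$. For small $h$ of either sign, $v(t+h)$ is at least the value of $y_N$ reached by applying $u\equiv1$ for a time $T-h$ from the state at $t+h$. Equality holds at $h=0$. Hence
\[
\dot v=(u-1)\,y_N\,Q(T)\qquad\text{a.e. on }\{v>y_N\}.
\]

Suppose $u\ge1$ and $\sup y_N<v(0)$. Then $v$ never decreases, whereas eventually $v\le\sigma\to0$. This contradiction proves $\rho_\A=1$.

Suppose $u\le1$. Almost everywhere on $\{v=y_N\}$ we have $\dot v=\dot y_N\le0$, because $\dot y_N$ does not involve $u$ and the peak under $u\equiv1$ is immediate. So $v$ is nonincreasing and $y_N\le v\le v(0)$. This proves $\rho_\M=1$.
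\end{proof}

\section{The Error of Saturation (Problem~\ref{pb3})}\label{sec:P3}

\begin{theorem}\label{thm:loss}
For every log-concave profile, $\rho_\A\le64/\kappa$ and $\rho_\M\le64/\kappa$. Moreover, there are $c,C>0$, depending only on $\bmin<\bmax$, such that every log-concave profile satisfies
\begin{align}
\frac{c}{\kappa\sqrt{\log(e/\kappa)}}\le\rho_\A&\le\frac{C}{\kappa\sqrt{\log(e/\kappa)}}&&\text{if }\bmin>1,\label{eq:rA}\\
\frac c\kappa\le\rho_\M&\le\frac{64}\kappa&&\text{if }\bmax>1.\label{eq:rM}
\end{align}
\end{theorem}

In this section all constants, and the meaning of ``$\kappa$ small'', depend only on $\bmin$ and $\bmax$. Once $1\le\rho\le64/\kappa$ is known, it is enough to prove \eqref{eq:rA} and \eqref{eq:rM} for small $\kappa$.

\subsection{Upper Bounds}

\begin{proof}[Proof of the bound $64/\kappa$]
We use the weighted prevalence of \cite{Feng,EP},
\[
W(t)=\int_0^\infty F_t=\int_t^\infty F+(\bar K*j)(t),\qquad\dot W=j-I,\qquad W(\infty)=0,
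\]
and write $W_\beta^*=\max_tW(t)$. For a constant $\beta_0>0$ let $\omega(s)=W(0)+S_0-s+\beta_0^{-1}\log(s/S_0)$. The difference $W-\omega(S)$ starts at zero and has derivative $(\beta/\beta_0-1)I$.

If $\beta\le\beta_0$, it follows that $W^*_\beta\le\max_{]0,S_0]}\omega$. If $\beta\ge\beta_0$, then $\omega(S(\infty))\le0<\omega(S_0)$. By concavity $S$ passes through the maximiser of $\omega$ on $]0,S_0]$, so $W_\beta^*\ge\max_{]0,S_0]}\omega$. Thus
\begin{equation}\label{eq:Wmon}
W^*_{\bmin}\le W^*_\beta\le W^*_{\bmax}\qquad\text{for }\beta\in\U.
\end{equation}
We claim that also
\begin{equation}\label{eq:WP}
W^*_\beta\le7P_\beta,\qquad\int_{(t-1)_+}^tj\le eW_\beta^*,\qquad P_\beta\le\sup F+9W_\beta^*/\kappa .
\end{equation}
For the first inequality, \eqref{eq:H} gives $\int F_t\le(a_*+1/K_*)P_\beta$, and we apply (L2) and (L3). The second follows from $\bar K(1)\ge1/e$. The third follows from the second, since unimodality gives $\sum_{i\ge0}\sup_{[i,i+1]}K\le1+2K_*\le3/\kappa$.

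Every input has peak at least $\sup F$. So \eqref{eq:Wmon} and \eqref{eq:WP} bound both $\rho_\A$ and $\rho_\M$ by $1+63/\kappa\le64/\kappa$.
\end{proof}

The logarithm in \eqref{eq:rA} arises as follows. The input needs about $\log(1/\kappa)$ generations to change the prevalence by a power of $\kappa$. During that time a constant input already spreads any pulse over a width $\kappa\sqrt{\log(1/\kappa)}$.

\begin{proof}[Proof of the upper bound in \eqref{eq:rA}]
Let $(S,I)$ be the solution for $\bmin$, with peak $P$ and $b=\bmin S$. Let $(\tilde S,\tilde I)$ be the solution for some $\beta\in\U$, with peak $\tilde P$. Extend $I$, $F$ and $j$ by zero to negative times. With $\Gamma f=K*(bf)$ we have, for every $m\ge1$,
\[
I=\sum_{i<m}\Gamma^iF+\Gamma^mI,\qquad\Gamma^mf(t)=\EE\Big[f(t-\Sigma_m)\prod_{i=1}^mb(t-\Sigma_i)\Big].
\]
Let $n=\lfloor\log(1/\kappa)/(2\bmax)\rfloor$, and let $\Omega$ be the event that $|\Sigma_i-i|\le1/2$ for all $i\le n+2$. By (L1)--(L3), both $\PP(\Omega^c)$ and $K(3/2)/K_*\le\sqrt{12}\,\bar K(3/2-\kappa)$ decay faster than any power of $\kappa$. On the other hand, $\bmax^{n+2}$ is at most a power of $1/\kappa$.

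\emph{Times $t\le n+1$.} Take $m=n+2$. The remainder $\Gamma^mI(t)$ receives nothing from $\Omega$, so it is at most $P/2$. Since $\int\tilde I\le1$, we have $\beta\tilde S\ge e^{-\bmax}b$. Comparing term by term with the expansion of $\tilde I$ gives
\[
I(t)\le e^{(n+1)\bmax}\tilde P+P/2\le C\kappa^{-1/2}\tilde P+P/2.
\]

\emph{Times $t>n+1$.} Take $m=n$. On $\Omega$ the function $F$ is evaluated only beyond $3/2$, where $F\le PK(3/2)/K_*$ by \eqref{eq:H}. Let $\mu=\int_{t-n-1/2}^{t-n+1/2}j$. The density of $\Sigma_n$ is at most $1/(\kappa\sqrt n)$, and $b$ is nonincreasing. Therefore
\[
I(t)\le\frac{\mu}{\kappa\sqrt n}\prod_{i=1}^{n-1}b(t-i-1)+P/2 .
\]
Next follow the cases counted by $\mu$ forwards for $n-1$ generations. That is, iterate $j\ge b\cdot(K*j)$ and retain the event $\Omega$. This gives
\[
\int_{t-2}^tj\ge\frac\mu2\prod_{i=1}^{n-1}b(t-i+1).
\]
The quotient of the two products telescopes, and is at most $(S_0/S(\infty))^2\le e^{2\bmax}$. By \eqref{eq:Wmon} and \eqref{eq:WP}, $\int_{t-2}^tj\le14e\tilde P$. Hence $I(t)\le C\tilde P/(\kappa\sqrt n)+P/2$.

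Taking the maximum over $t$ completes the proof.
\end{proof}

\subsection{Lower Bounds}

Assume $\bmax>1$, and fix $g>0$ with $\max(1,\bmin)<e^g<\bmax$. We prescribe the incidence and solve for the input, as in flatness-based motion planning \cite{FLMR}.

\begin{proposition}\label{prop:plan}
There are $\theta,s_0\in\,]0,1[$ such that the following holds for small $\kappa$. Let $h:\mathbb R\to[0,\infty[$ be $(2\theta/\kappa)$-Lipschitz, with $|h(t)-h(t-1)|\le\theta$ for all $t$. Let $j(t)=\ee e^{gt+h(t)}$ and $t_1>0$, and suppose that $\int_{-\infty}^{t_1}j\le s_0$. Start from the state generated by the history $j$, with $S_0=1-\int_{-\infty}^0j$. Then some input in $\U$ produces the incidence $j$ on $[0,t_1]$.
\end{proposition}
\begin{proof}
The required input is $j/(SI)$, where $1-s_0\le S\le1$ and $I(t)=\EE j(t-X)$. If $g\le\theta/\kappa$, then
\[
\Big|\log\frac{j(t-X)}{j(t)}+g\Big|\le\theta+\frac{3\theta|X-1|}{\kappa}.
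\]
By the tail bound in (L2), $j/I=e^g(1+O(\theta))$ uniformly in $K$ and $t$. So the input lies in $[\bmin,\bmax]$ if $\theta$ and $s_0$ are small enough.
\end{proof}

\begin{proposition}\label{prop:smooth}
Let $0<\ee\le g$ and $F^0(t)=\ee\int_0^\infty K(t+a)e^{-ga}\,da$. If $\kappa$ is small and a state satisfies $F^0\le F\le2F^0$, then its peak under any constant input in $\U$ is at most $C$.
\end{proposition}
\begin{proof}
Let $b=\beta S$ along the solution, and let $I^0$ solve the linear equation $I^0=F^0+K*(bI^0)$. Then $I^0\le I\le2I^0$. Put $j^0=bI^0$ for $t\ge0$ and $j^0=\ee e^{gt}$ for $t<0$, so that $I^0(t)=\EE j^0(t-X)$.

Let $m(t)=\sup_{s\le t}j^0(s)$. For small $\kappa$ we have $\bmax\PP(X<1/2)\le1/2$, and so $m(t)\le\max\{\ee,2\bmax m(t-1/2)\}$. Thus $j^0$ and $I^0$ are at most $4\bmax^2\ee$ on $[0,1]$.

It follows that $j^0(s+r)\le C_0j^0(s)$ for $s<0$ and $0\le r\le1$, where $C_0=4\bmax^2e^g$. Since $b(t+r)\le b(t)$, comparison of the linear renewal equations gives $I^0(t+r)\le C_0I^0(t)$ for all $t\ge0$. For $t\ge1$ we conclude that $I^0(t)\le C_0\int_{t-1}^tI^0\le C_0$.
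\end{proof}

In both constructions below, $d(t)$ is the distance from $t$ to $\mathbb Z+\frac12$, and $n=\lceil\theta^{-1}\log(1/\kappa)\rceil$. Thus $1\le\kappa e^{\theta n}\le e$.

\begin{proof}[Proof of the lower bound in \eqref{eq:rM}]
We gather a smooth epidemic into pulses, much as in the active mode locking of a laser \cite{KS}. Take
\[
h(t)=\theta\big(t-d(t)/\kappa\big)_+,\qquad t_1=n+\tfrac12,
\]
and choose $\ee$ so that $\int_{-\infty}^{t_1}j=s_0$. For $t\le t_1$ we have $e^{h(t)}\le1+e^{\theta t_1-\theta d(t)/\kappa}$, while $h(t_1)=\theta t_1$. Integrating gives $s_0\le C\kappa j(t_1)$. The input of Proposition~\ref{prop:plan} therefore has peak at least $j(t_1)/\bmax\ge c/\kappa$.

The history is $\ee e^{gt}$ with $\ee\le g$. So $P_{\bmax}\le C$ by Proposition~\ref{prop:smooth}.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:rA}]
Now we start with pulses on a smooth background, and let the background outgrow them. Take
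\[
h(t)=\theta\big(n-t_+-d(t)/\kappa\big)_+,\qquad t_1=n+2,\qquad\ee=s_0g\,e^{-\theta n-gt_1}.
\]

\emph{An input with bounded peak.} Use the input of Proposition~\ref{prop:plan} until $t_1$, and $\bmin$ afterwards. Up to $t_1$ we have $I\le s_0g$. Note that $h=0$ on $[n,t_1]$ and $h\le\theta n$ everywhere. For each $t\ge0$, the ages $a\ge2$ carry at most the fraction $\bar K(2)$ of $\int_0^\infty K(t+a)e^{-ga}\,da$, by (L1) and because $e^{-ga}$ decreases. For small $\kappa$ we have $e^{\theta n}\bar K(2)\le1$. So the state at time $t_1$ satisfies the hypothesis of Proposition~\ref{prop:smooth}, with $\ee e^{gt_1}$ in place of $\ee$. The peak of this input is therefore at most $C$.

\emph{The peak under maximal distancing.} Keep the same history, and let $j$ now denote the incidence under the constant input $\bmin>1$. The mass $\ee_0$ of the history is comparable to $\ee$, so $\log(1/\ee_0)\asymp\log(1/\kappa)$. The window $|s+\frac12|\le\kappa$ carries mass at least $c\ee_0$.

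We first bound the depletion of susceptibles. Since $j\le\bmin I$, the nondecreasing function
\[
Y(t)=\int_{-\infty}^tj+\frac{\ee_0}{\bmin-1}
\]
satisfies $Y(t)\le\bmin\EE Y(t-X)$ for $t\ge0$. Let $\eta=\PP(X<1-\sqrt\kappa)\le e^{1-1/\sqrt\kappa}$. Then
\[
Y(t)\le\frac{\bmin}{1-\bmin\eta}\,Y(t-1+\sqrt\kappa).
\]
Iterating down to negative times gives $1-S(t)\le C_1\ee_0\bmin^t$ for $0\le t\le\kappa^{-1/2}$.

Let $\nu$ be the largest integer with $C_1\ee_0\sum_{i=1}^\nu\bmin^i\le1/2$. Then
\[
\nu\asymp\log(1/\kappa),\qquad\ee_0\bmin^\nu\ge c,\qquad\prod_{i=1}^\nu S(i)\ge\tfrac12 .
\]
By Kolmogorov's inequality, with probability at least $3/4$ we have $|\Sigma_i-i|\le2\kappa\sqrt\nu$ for all $i\le\nu$. On this event, $s+\Sigma_i\in\,]i-1,i[$ for all $1\le i\le\nu$ and every $s$ in the window. Following the cases of the window for $\nu$ generations gives
\[
\int_{|t-\nu+1/2|\le3\kappa\sqrt\nu}j(t)\,dt\ \ge\ \tfrac34\,c\ee_0\,\bmin^\nu\prod_{i=1}^\nu S(i)\ \ge\ c'.
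\]
Since $j\le\bmin I$, we obtain $P_{\bmin}\ge c''/(\kappa\sqrt\nu)$, as required.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{SEIR Chains}
Take any numbers of latent and infective stages, with any rates, and with distancing and quarantine as inputs. Consider the region where the strongest measures give an effective reproduction number of at most one. There, by Theorem~\ref{thm:exact} and Remark~\ref{rem:gamma}, a state is admissible exactly when a single simulation with those measures respects the cap. No adjoint equation is needed.

\subsection{Fixed Periods}
Take a latent period of exactly $8$ days and an infective period of exactly $5$ days. Before rescaling, the profile is uniform on $[8,13]$, and $13<2\cdot8$. By Theorem~\ref{thm:threshold}(i), maximal distancing determines the admissible set for all caps if and only if $\bmin\le1$. For any $\bmin>1$ there are a state and a cap such that permanent maximal distancing breaches the cap, while one slight temporary relaxation maintains it.

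\subsection{Long Erlang Chains}
For fixed $\bmin<\bmax$ and $N\ge2$, Theorems~\ref{thm:exact} and~\ref{thm:loss} give the following values.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Input bounds & $\rho_\A$ & $\rho_\M$\\
\hline
$\bmax\le1$ & $1$ & $1$\\
$\bmin\le1<\bmax$ & $1$ & $\asymp\sqrt N$\\
$1<\bmin$ & $\asymp\sqrt{N/\log N}$ & $\asymp\sqrt N$\\
\hline
\end{tabular}
\end{center}
The middle row describes a disease that spreads if left alone but can be suppressed. For such a disease the saturated admissible set is exact. The saturated MRPI, however, can contain states from which an allowed input exceeds the cap by a factor of order $\sqrt N$.

\section{Discussion}\label{sec:disc}

Over the class of log-concave profiles, the saturation observed numerically in \cite{ELS} holds up to reproduction number one and no further. If maximal distancing reaches this level, it is a safe fallback from every admissible state, and applying it requires no knowledge of the profile or of the latent cases. Requiring interventions to stay constant over long periods, a question raised in \cite{ELS}, then leaves the admissible set unchanged. Above this level the timing of contacts within a generation can matter, and the switches allowed by the theory of barriers can be indispensable.

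The failures proved here concern separated or narrow generations, and they are worst cases over the initial state. We make no claim of failure for the two-stage SEIR model, and we have not optimised the constants for any particular disease. It remains open to locate the threshold for a general log-concave profile. The proofs in Section~\ref{sec:P2} suggest that it is governed by the deepest trough of the renewal density $U$. Caps on hospital occupancy and heterogeneous mixing are further open cases.

\end{document}
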